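# Near-Minimum-Time Turns from Summed Sigmoids under a Thrust Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—A hyperbolic tangent gives an aerial vehicle a smooth course change, but it uses the full available thrust at only one instant. At the tolerance adopted by Cole and Wickenheiser, such a turn lasts 3.8 times as long as the thrust limit requires. In this article, we determine how many sigmoids must be summed to recover the lost time. We consider a planar, constant-speed turn that completes all but a fraction $\varepsilon$ of its course change within $1+\delta$ times the minimum time, where $0<\varepsilon\le\delta\le1/4$. If all sigmoids turn the same way, with free amplitudes, centers, and timespans, the least possible number is $\ln(1/\varepsilon)\ln^2(1/\delta)$ up to absolute constant factors. For $\varepsilon=\delta$, the best accuracy with $n$ sigmoids is therefore $\exp(-\Theta(n^{1/3}))$. If some sigmoids may turn the opposite way, with unrestricted amplitudes, accuracy $\exp(-c\sqrt n)$ is attainable. In an explicit example, eight sigmoids reduce the factor 3.8 to 1.39.

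## I. Introduction

An unmanned aerial vehicle in an unknown environment can fly only as fast as it can turn away from what it senses. Its controller also needs a smooth desired trajectory. Cole and Wickenheiser [1] obtain smoothness by writing each course change as a hyperbolic tangent and summing overlapping changes. One such sigmoid takes 3.8 times as long as a turn at constant full thrust, and this timespan enters both their cruise velocity bound and their reaction distance between vehicles. They use summation to absorb new sensor data, but it could also be used to shorten a single turn. This article asks how many sigmoids that requires.

Several methods produce fast, smooth transitions, including filter chains [2] and piecewise sigmoid jerk profiles [3]. Sums of fixed-shape motions also appear in models of human reaching [4]. These works construct trajectories, but they do not bound the number of terms needed to approach the minimum time.

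Approximation theory addresses a related question, since the minimum-time course is a ramp with two corners. Rational functions of degree $n$ resolve a corner with error $\exp(-\Theta(\sqrt n))$ [5]. Huybrechs and Trefethen [6] interpret such rates as approximation by sigmoids of a common width in a logarithmic variable. A sigmoid in time itself has infinitely many poles, however, so lower bounds in terms of rational degree do not apply to it.

The closest results that we know concern Gaussians. Ma, Wu, and Yang [7] prove matching upper and lower bounds for positive mixtures with a common variance. The recent work [8] treats signed sums with free centers and widths, and counts the terms required near each singularity. The problem here combines free widths, exponential tails, and amplitudes of one sign, and this combination produces a cube-root exponent.

We build upon the maneuver model of [1] and prove upper and lower bounds of the same order for sums that turn one way. The main step shows that $N$ narrow pulses in an interval leave a thrust ripple of at least $e^{-C(N+1)}$, however their widths and centers are clustered. We then show that counter-steering strictly improves the order. Our constructions borrow geometric grading from [5], [6], local moment matching as used in [7], and finite differences of sigmoids from [9]. The lower bound uses the classical tools of Blaschke products and Hermite interpolation [10].

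Sec. II defines the problem, and Sec. III constructs the turn. Sec. IV states the guarantees, whose proofs are in Appendices A–D. Sec. V gives a numerical example, and Sec. VI concludes.

## II. Problem Definition

Let $\sigma(x)=\tfrac12(1+\tanh(x/2))$, $k=\sigma'$, and $k_w(t)=k(t/w)/w$. A summed sigmoid course has the form

$$\phi(t)=\sum_{j=1}^n\Delta\phi_j\,\sigma\!\left(\frac{t-t_j}{w_j}\right),\qquad \Delta\phi=\sum_j\Delta\phi_j>0, \tag{1}$$

where the width $w_j>0$ is proportional to the timespan of sigmoid $j$. At speed $v_c$ the thrust limit is $v_c|\dot\phi|\le a_{max}$, where $a_{max}$ is the acceleration left after allowing for weight and worst-case drag. The minimum turning time is thus $\tau_{min}=v_c\Delta\phi/a_{max}$.

Suppose the turn is allotted the interval $[0,\tau_f]$. We measure time in units of $\tau_f$ and turn rate in units of $a_{max}/v_c$. The turn rate becomes

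$$F(t)=\sum_{j=1}^n\alpha_jk_{w_j}(t-t_j),\qquad M=\sum_j\alpha_j=\frac{\tau_{min}}{\tau_f}. \tag{2}$$

We call each term a *pulse* with *mass* $\alpha_j$. We call $F$ an *$(\varepsilon,\delta)$-turn* if it has the following properties.

### A. Maneuver Properties

**Property 1:** The thrust limit holds at all times: $|F|\le1$ on $\mathbb R$.

**Property 2:** Little turning occurs outside the allotted interval: $\int_{-\infty}^0|F|$ and $\int_1^\infty|F|$ are each at most $\varepsilon M/2$.

**Property 3:** The timespan satisfies $\tau_f\le(1+\delta)\tau_{min}$, that is, $M\ge1/(1+\delta)$.

For one sigmoid, Properties 1 and 2 give $\tau_f\ge\tanh^{-1}(1-\varepsilon)\,\tau_{min}$. With $\varepsilon=10^{-3}$ this is the factor 3.8 of [1].

### B. Maneuver Assumptions

**Assumption 1:** The turn is planar, has constant speed, and is planned as a whole. The sigmoids are not truncated.

**Assumption 2:** The tolerances satisfy $0<\varepsilon\le\delta\le1/4$.

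A turn is *one-signed* if every $\alpha_j>0$. We write

$$L=\ln(1/\varepsilon),\qquad \ell=\ln(1/\delta).$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We use the elementary relations

$$\tfrac14e^{-|x|}\le k(x)\le e^{-|x|},\qquad |k'|\le k\le\sigma,\qquad \widehat{k_w}(\omega)=\frac{\pi w\omega}{\sinh\pi w\omega}. \tag{3}$$

Replacing $v_c\dot\phi$ by $\dot v$ gives the same problem for a straight-line speed change with fixed $a_{max}$.

## III. Trajectory Generation

The construction places wide pulses in the middle of the turn and fills the unused thrust with narrower pulses toward each end. It first uses a continuum of pulses and then reduces them to finitely many.

### A. Nested Timespans

Let $K=\lceil6L\rceil$, and let $s_f$ be the least integer with $2^{-s_f}\le\delta/8$. For $1\le s\le s_f$, the pulses of level $s$ have centers in $J_s$ and width $W_s$, where

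$$J_s=[2^{-s},1-2^{-s}],\qquad W_s=2^{-s}/K. \tag{4}$$

A pulse of one level is an average of pulses of the next:

$$k_{W_{s-1}}=k_{W_s}*h_s,\qquad h_s(t)=\frac{1}{2\pi W_s}\operatorname{sech}\frac{t}{2W_s}. \tag{5}$$

This follows from Eq. 3, because the probability density $h_s$ has Fourier transform $\operatorname{sech}(\pi W_s\omega)$.

### B. Filling the Unused Thrust

Starting from $\nu_1=0$, we define

$$\nu_s=\max(\mathbf 1_{J_s},\,h_s*\nu_{s-1}),\qquad \mu_s=\nu_s-h_s*\nu_{s-1}, \tag{6}$$

where $2\le s\le s_f$. Here $h_s*\nu_{s-1}$ expresses the thrust already committed in terms of level-$s$ pulses, and $\mu_s$ is the density of the pulses added at that level.

### C. Reduction to Finitely Many Sigmoids

For $s\ge4$, we discard the part of $\mu_s$ on $J_{s-2}$. At every level, what remains lies in at most $6K$ subintervals of $J_s$ of length $W_s$. On each subinterval we replace the density by its $d$-point Gauss quadrature rule. Each node becomes the center of a pulse of width $W_s$, whose mass is the quadrature weight divided by $1+\delta/4$.

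## IV. Trajectory Guarantees

We present four theorems. They verify the construction, bound the thrust ripple, show that the construction has optimal order, and quantify the benefit of counter-steering.

### A. Sufficient Number of Sigmoids

**Theorem 1.** *Let $F$ be constructed as in Sec. III with $d=\lceil C\ell\rceil$ for a sufficiently large $C$. Then $F$ is a one-signed $(\varepsilon,\delta)$-turn with $O(L\ell^2)$ sigmoids.*

The proof is in Appendix A.

### B. Thrust Ripple Bound

The next theorem requires no separation between centers and no lower bound on widths. It also allows any finite number of pulses outside the interval.

**Theorem 2.** *There are absolute constants $\bar w\in(0,1)$ and $C$ with the following property. Let $F$ have the form in Eq. 2, with $\alpha_j>0$, $w_j\le\bar w$, and $\int_{\mathbb R}F(t)(1+t^2)^{-1}dt\le4$. If $N$ of the centers lie in $(-1,1)$, then*

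$$\int_{-1}^1|1-F(t)|\,dt\ge e^{-C(N+1)}. \tag{7}$$

The proof is in Appendix B. The integral hypothesis holds whenever $F\le1$.

### C. Necessary Number of Sigmoids

**Theorem 3.** *Every one-signed $(\varepsilon,\delta)$-turn has at least $cL\ell^2$ sigmoids. If all its widths are equal, it also has at least $1/(25\delta)$ sigmoids.*

The proof is in Appendix C. Each factor in $L\ell^2$ has its own source. There are about $\ell$ dyadic ranges of time near the start of the turn. Property 2 forces the pulses to be so narrow that each range splits into about $L$ windows. Theorem 2 then requires about $\ell$ pulses in at least half of the windows.

For $\varepsilon=\delta$, Theorems 1 and 3 show that the best accuracy of a one-signed turn with $n$ sigmoids is $\exp(-\Theta(n^{1/3}))$. The same rate holds without the hard thrust limit.

**Corollary 1.** *For all sufficiently large $n$, the $L^1$ distance from $\mathbf 1_{[0,1]}$ to the set of mixtures of at most $n$ logistic densities, with free centers and widths, lies between $e^{-Cn^{1/3}}$ and $e^{-cn^{1/3}}$.*

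The proof is also in Appendix C.

### D. Counter-Steering

**Theorem 4.** *If the masses $\alpha_j$ may be arbitrary real numbers, there is an $(\varepsilon,\delta)$-turn with at most $CL(\ell+\ln L)$ sigmoids.*

The proof is in Appendix D. For $\varepsilon=\delta$, this is $O(\ell^2)$ sigmoids, whereas a one-signed turn needs order $\ell^3$. Opposite turns therefore help even though the ideal maneuver never reverses direction. Individual pulses in Theorem 4 may greatly exceed the thrust limit, but their sum respects it.

## V. Numerical Example

At moderate accuracy, equal widths already recover most of the lost time. Take $n$ equal sigmoids of width $w$ with centers $3w$ apart. Poisson summation and Eq. 3 give

$$\sum_{j\in\mathbb Z}k_w(t-3jw)\le\frac1{3w}\left(1+2\sum_{j\ge1}\frac{2\pi^2j/3}{\sinh(2\pi^2j/3)}\right)<\frac{1.037}{3w}.$$

The thrust limit therefore holds for $w=1.037\,\tau_{min}/(3n)$. The fraction of the turn completed at a time $x$ before the first center is at most $e^{-x/w}/(n(1-e^{-3}))$, and the other end is symmetric. For $n\varepsilon\le2$, Property 2 thus holds with

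$$\frac{\tau_f}{\tau_{min}}=1.037\left(1-\frac1n+\frac{2}{3n}\ln\frac{2.11}{n\varepsilon}\right). \tag{8}$$

For $\varepsilon=10^{-3}$, where one sigmoid gives 3.8, the values rounded upward are:

| $n$ | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|
| $\tau_f/\tau_{min}$ | 2.93 | 1.87 | 1.39 | 1.19 | 1.10 |

By Theorem 3, equal widths become inefficient as $\delta\to0$ with $\varepsilon=\delta$.

## VI. Conclusion

Summed sigmoids can bring a smooth constant-speed turn arbitrarily close to the minimum time. For one-signed sums with $\varepsilon\le\delta\le1/4$, the number required has exact order $\ln(1/\varepsilon)\ln^2(1/\delta)$. When $\varepsilon=\delta$, counter-steering removes at least one logarithmic factor.

Several questions remain open. We have not determined the leading constant, and the constants in our lower bound are too weak to guide designs with small $n$. We have no matching lower bound for Theorem 4. Simultaneous speed and course changes, and replanning during a turn, are outside the present analysis.

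## Appendix A: Proof of Theorem 1

We first bound the error of the quadrature step.

**Lemma 1.** *Let $\mu$ be a nonnegative integrable density on an interval of length at most $w$, and let $\mu'$ be its $d$-point Gauss rule. Then $|k_w*\mu'-k_w*\mu|\le C4^{-d}\,k_w*\mu$ everywhere.*

*Proof.* Take $w=1$ and center the interval at $0$. The Gauss rule is a positive measure on the interval that matches the moments of $\mu$ through degree $2d-1$.

Since $|\cosh((x+iy)/2)|\ge|\cos(y/2)|\cosh(x/2)$, we have $|k(t-z)|\le Ck(t)$ for real $t$ and $|z|\le1$. By Cauchy's estimates, the Taylor polynomial of degree $2d-1$ in $z$ has error at most $C4^{-d}k(t)$ for $|z|\le1/2$. The quadrature error is thus at most $C4^{-d}k(t)\int\mu$. Finally, $k*\mu(t)\ge e^{-1/2}k(t)\int\mu$ by Eq. 3. ∎

*Proof of Theorem 1.* By induction $0\le\nu_s\le1$, so $\mu_s=\mathbf 1_{J_s}(1-h_s*\nu_{s-1})\ge0$. By Eq. 5, the sum over levels telescopes:

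$$\sum_{s=2}^{s_f}k_{W_s}*\mu_s=k_{W_{s_f}}*\nu_{s_f}\le1. \tag{9}$$

Its integral is at least $|J_{s_f}|\ge1-\delta/4$.

For $s\ge4$, each point of $J_{s-2}$ is at distance at least $2KW_s$ from the complement of $J_{s-1}$, and $\nu_{s-1}=1$ on $J_{s-1}$. Hence, on $J_{s-2}$,

$$\mu_s\le\int_{|t|\ge2KW_s}h_s\le2e^{-K}.$$

Since $s_f\le5\ell$, the total discarded mass is at most $10\ell\delta^6\le\delta/8$. Discarding mass can only lower the sum in Eq. 9.

Choose $d$ so that the relative error in Lemma 1 is at most $\delta/4$. Division by $1+\delta/4$ then gives Property 1. Each center is at least $K$ pulse widths from both ends of $[0,1]$. Each pulse thus has at most a fraction $e^{-K}\le\varepsilon/2$ of its mass beyond either end, which gives Property 2. Quadrature preserves mass, so

$$M\ge\frac{1-3\delta/8}{1+\delta/4}\ge\frac1{1+\delta},$$

which is Property 3. The number of pulses is at most $6Ks_fd=O(L\ell^2)$. ∎

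## Appendix B: Proof of Theorem 2

We select a scale at which the pulses dominate those at other scales. We then build an analytic test function that detects one pulse at that scale.

Let $\eta=\int_{-1}^1|1-F|$. We may assume $\eta\le1/8$. Fix $Q=2^{18}$. We use a large absolute constant $A$ and then choose $\bar w$ sufficiently small. Constants $C$ in this appendix do not depend on $A$ or $\bar w$.

### A. Selecting a Scale

Put $y_j=\pi w_j$. The poles of pulse $j$ in the upper half-plane are $t_j+iy_j,\ t_j+3iy_j,\ldots$. At each such pole $q$, the principal part of $k_{w_j}(z-t_j)$ is $-w_j(z-q)^{-2}$. Define

$$u_j=\begin{cases}\min\left(1,\dfrac{y_j}{1-|t_j|}\right),&|t_j|<1,\\ 1,&|t_j|\ge1,\end{cases}\qquad b_j=\frac{\alpha_j}{1+t_j^2},\qquad m(u)=\sum_{u_j\le u}b_j.$$

With $\bar u=2\pi\bar w$, we claim that

$$m(u)\le28\ \text{ for all }u>0,\qquad m(\bar u)\ge1/5. \tag{10}$$

For the first bound, each pulse has more than $0.46$ of its mass within distance $1$ of its center, where $1+t^2\le3(1+t_j^2)$. Hence $\sum b_j\le7\int F/(1+t^2)\le28$.

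For the second bound, if $t_j>1/2$ and $|t|\le1/4$, Eq. 3 gives

$$k_{w_j}(t-t_j)\le4e^{-1/(4\bar w)}\,k_{w_j}(t+\tfrac14-t_j).$$

A symmetric bound holds for $t_j<-1/2$. Together, these pulses contribute at most $4e^{-1/(4\bar w)}\int_{-1/2}^{1/2}F\le1/8$ to $\int_{-1/4}^{1/4}F$, which is at least $3/8$. The pulses with $|t_j|\le1/2$ therefore have total mass at least $1/4$. They satisfy $u_j\le\bar u$ and $b_j\ge4\alpha_j/5$, which proves Eq. 10.

Next, define the increasing weight

$$\Phi(u)=A\Big(\psi(u)+\sum_{|t_j|<1}\psi(u/u_j)\Big),\qquad \psi(v)=\frac{\sqrt v}{1+\sqrt v}.$$

The function $m(u)e^{-\Phi(u)}$ attains its maximum over $u>0$ at one of the $u_j$. Call this value $u_*$, and put $m_*=m(u_*)$ and $S=u_*\Phi'(u_*)$.

Comparison with $\bar u$, using Eq. 10, gives

$$m_*\ge\tfrac15e^{-A(N+1)} \tag{11}$$

and $\Phi(u_*)-\Phi(\bar u)\le\ln140<5$. Every term of $\Phi$ is increasing, so $\psi(u_*)\le\psi(\bar u)+5/A$. For large $A$ and small $\bar w$, it follows that $u_*<1/Q$.

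We have $v\psi'(v)=\tfrac12k(\tfrac12\ln v)$. Since $|k'|\le k$, multiplying or dividing $u$ by $v\ge1$ changes $u\Phi'(u)$ by a factor of at most $\sqrt v$. Integration gives $\Phi(vu_*)-\Phi(u_*)\le2S(\sqrt v-1)$ for every $v>0$. By maximality,

$$m(vu_*)\le m_*e^{2S(\sqrt v-1)}\qquad(v>0). \tag{12}$$

Call a pulse *low* if $u_j\le u_*/4$, *middle* if $u_*/4<u_j\le Qu_*$, and *high* otherwise. Low and middle pulses have centers in $(-1,1)$. Let $N_*$ be the number of middle pulses.

Each middle pulse contributes at least $A/(8\sqrt Q)$ to $S$. A pulse with $u_j=u_*$ contributes $A/8$, and no term contributes more. Thus

$$N_*\le8\sqrt Q\,S/A,\qquad A/8\le S\le A(N+1)/8. \tag{13}$$

By Eq. 12, $m(u_*/4)\le m_*e^{-S}\le m_*/2$. Some middle pulse, which we label $0$, therefore satisfies

$$u_0\le u_*,\qquad \alpha_0\ge m_*/(2N_*). \tag{14}$$

### B. Constructing the Test Function

In the upper half-plane, define

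$$E(z)=\frac{1}{(z+i)^2}\exp\left(i\xi\log\frac{1+z}{1-z}\right),\qquad \xi=\frac{S}{24u_*}.$$

Then $|E(z)|=e^{-\xi\theta(z)}|z+i|^{-2}$, where $\theta(z)=\arg\frac{1+z}{1-z}\in[0,\pi]$. On the real axis, $\theta=0$ for $|t|<1$ and $\theta=\pi$ for $|t|>1$. For $y>0$,

$$\arctan\frac{y}{1-|x|}\le\theta(x+iy)\le\frac{2y}{1-|x|}\ \ (|x|<1),\qquad \theta(x+iy)\ge\frac\pi2\ \ (|x|\ge1). \tag{15}$$

Define the Blaschke product

$$B(z)=\prod_q\left(\frac{z-q}{z-\bar q}\right)^2,$$

where $q$ runs over the lowest $Q$ upper poles of each middle pulse. Put $p=t_0+iy_0$. On a circle $|z-p|=\rho$ with $y_0/4\le\rho\le y_0/2$, we have $|z-\bar q|\le|z-q|+3y_0$. Therefore

$$-\ln|B(z)|\le2\sum_q\ln\left(1+\frac{3y_0}{\big|\rho-|q-p|\big|}\right).$$

The mean of the right side over $\rho$ is at most $2(1+\ln25)QN_*<9QN_*$. Hence one such circle $\Gamma$ has $|B|\ge e^{-9QN_*}$ throughout. On $\Gamma$, Eq. 15 gives $\theta\le6u_*$, so $|E|\ge e^{-S/4}/4$.

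Let $R$ be the sum of the principal parts of $(z-p)/(E(z)B(z))$ at its poles inside $\Gamma$, and set $\Psi=EBR$. Inside $\Gamma$, the difference $\Psi-(z-p)$ is $B$ times an analytic function. Outside $\Gamma$, $R$ is analytic. All zeros of $B$ are at least double, so at each of them

$$\Psi'(q)=\begin{cases}1,&q\text{ inside }\Gamma,\\0,&q\text{ outside }\Gamma.\end{cases} \tag{16}$$

For real $t$, Cauchy's formula gives

$$|R(t)|=\left|\frac1{2\pi i}\oint_\Gamma\frac{(z-p)\,dz}{E(z)B(z)(t-z)}\right|\le H,\qquad H=2y_0e^{S/4+9QN_*}.$$

The rational function $BR$ is analytic in the closed upper half-plane and vanishes at infinity, and $|B|=1$ on $\mathbb R$. By the maximum principle, $|\Psi|\le H|E|$ in the upper half-plane.

### C. Evaluating the Test Integral

We estimate $\int_{\mathbb R}\Psi F$ in two ways. The function $\Psi$ is bounded near $\pm1$, so these points do not affect contour deformations.

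First, we integrate pulse by pulse. The low pulses contribute at most $2Hm(u_*/4)\le2Hm_*e^{-S}$ in modulus. For each remaining pulse, move the contour to

$$V_j=\{t_j+x+i(Y_j+|x|):x\in\mathbb R\},$$

where $Y_j=2Qy_j$ for a middle pulse and $Y_j=y_j/2$ for a high pulse. This is justified because the pulse decays exponentially in $|\operatorname{Re}z|$, uniformly in $\operatorname{Im}z$.

For a high pulse no pole is crossed. For a middle pulse exactly its lowest $Q$ poles are crossed, and each contributes $-2\pi i\,\alpha_jw_j\Psi'(q)$. By Eq. 16 and the positivity of the masses, these contributions cannot cancel. The pole $p$ is among them, so by Eq. 14 their sum has modulus at least

$$2\alpha_0y_0\ge y_0m_*/N_*.$$

It remains to bound the integrals over $V_j$. Since $k$ has period $2\pi i$, its values along these contours are $k(x+i|x|)$ or $k(x+i(\pi/2+|x|))$ after scaling by $w_j$. Both are bounded in modulus by $Ce^{-|x|}$. With $w_j\le1$, this gives

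$$\int_{V_j}\frac{\alpha_j|k_{w_j}(z-t_j)|}{|z+i|^2}\,|dz|\le Cb_j.$$

On $V_j$, Eq. 15 gives $\theta\ge\frac34\min(1,Y_j/(1-|t_j|))$ if $|t_j|<1$, and $\theta\ge\frac34$ otherwise. For both middle and high pulses, it follows that

$$\xi\theta\ge\frac{S}{64}\max(Q,u_j/u_*).$$

Group these pulses by the least $g\ge0$ with $u_j\le4^{g+1}Qu_*$. By Eq. 12, the integrals over $V_j$ total at most

$$CH\sum_{g\ge0}m(4^{g+1}Qu_*)\,e^{-4^gQS/64}\le CHm_*\sum_{g\ge0}e^{(2^{g+11}-2^{2g+12})S}\le CHm_*e^{-S}.$$

We conclude that

$$\left|\int_{\mathbb R}\Psi F\right|\ge\frac{y_0m_*}{N_*}-CHm_*e^{-S}. \tag{17}$$

Second, $\int_{\mathbb R}\Psi=0$, because $\Psi$ is analytic in the upper half-plane and is $O(|z|^{-2})$. Hence

$$\left|\int_{\mathbb R}\Psi F\right|=\left|\int_{\mathbb R}\Psi\,(F-1)\right|\le H\left(\eta+8e^{-\pi\xi}\right). \tag{18}$$

Eqs. 10 and 12 give $1/5\le m(1)\le m_*e^{2S/\sqrt{u_*}}$. Since $\pi\xi\ge S/(8u_*)$ and $u_*<1/Q$, we obtain $e^{-\pi\xi}\le5m_*e^{-S}$. Combining Eqs. 17 and 18 now yields

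$$m_*\le2N_*e^{S/4+9QN_*}\left(\eta+Cm_*e^{-S}\right).$$

If $A\ge320Q^{3/2}$, Eq. 13 gives $2N_*e^{9QN_*}\le e^{10QN_*}\le e^{S/4}$. Therefore

$$m_*\le e^{S/2}\eta+Cm_*e^{-S/2}.$$

Because $S\ge A/8$, the last term is at most $m_*/2$ for large $A$. Eqs. 11 and 13 then give $\eta\ge\frac1{10}e^{-2A(N+1)}$, which proves Eq. 7. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

### A. Excluding Wide Pulses

Properties 1 and 2 give $M\le1+\varepsilon M$, so $M\le4/3$. Together with Property 3, they imply

$$\int_{-\infty}^0F\le\varepsilon,\qquad \int_0^1|1-F|\le1-\frac{1-\varepsilon}{1+\delta}\le2\delta. \tag{19}$$

For $t\ge0$, Eq. 3 gives $k((t-t_j)/w_j)\le e^{t/w_j}\sigma(-t_j/w_j)$. Also, $\sum_j\alpha_j\sigma(-t_j/w_j)=\int_{-\infty}^0F$. Hence, for every $W>0$,

$$\sum_{w_j\ge W}\alpha_jk_{w_j}(t-t_j)\le\frac{\varepsilon}{W}e^{t/W}. \tag{20}$$

### B. Counting Pulses

Suppose first that $\delta\le\delta_0$, a sufficiently small absolute constant. Fix a power of two $r\in[\sqrt\delta,1/2]$, and put $W=8r/L$. Since $r\ge\sqrt\varepsilon$, the right side of Eq. 20 on $[r,2r]$ is at most

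$$\tfrac L8\,\varepsilon^{1/4}\le\delta^{1/8}/e.$$

The interval $[r,2r]$ contains $P=\lfloor\bar wL/16\rfloor\ge\bar wL/32$ disjoint open windows of length $2W/\bar w$. By Eq. 19, the integral of $|1-F|$ is at most $4\delta/P$ over at least half of them.

Take one such window. Delete all pulses of width at least $W$, and map the window affinely onto $(-1,1)$ without changing function values. The remaining sum is at most $1$ and has widths at most $\bar w$, so Theorem 2 applies. Its $L^1$ distance from $1$ on $(-1,1)$ is at most

$$\frac{4\delta}{P}\cdot\frac{\bar w}{W}+\delta^{1/8}\le\frac{16\delta}{r}+\delta^{1/8}\le17\delta^{1/8}.$$

The window therefore contains at least $c\ell$ centers. There are $\lfloor\ell/(2\ln2)\rfloor$ choices of $r$, and all the windows are disjoint. Hence $n\ge cL\ell^2$.

If $\delta>\delta_0$, it suffices to prove $n\ge cL$. With $W=4/L$, the right side of Eq. 20 is at most $(L/4)e^{-3L/4}<1/8$ on $[0,1]$. Since $\int_0^1F\ge1/2$, the pulses narrower than $W$ have total mass at least $3/8$. Property 1 gives $\alpha_j\le4w_j$, so $n\ge3L/128$.

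Finally, suppose all widths equal $w$. We may assume $\delta<1/5$, since otherwise the claim is trivial. Eq. 20 gives $F\le e\varepsilon/w$ on $[0,w]$, so Eq. 19 gives $\min(w,1)\le2\delta+e\varepsilon\le5\delta$. Thus $w\le5\delta$ and $n\ge M/(4w)\ge1/(25\delta)$. ∎

### C. Mixtures without the Thrust Limit

For $\varepsilon=\delta$, the turn of Theorem 1 is within $4\delta$ of $\mathbf 1_{[0,1]}$ in $L^1$. Normalizing its mass to $1$ at most doubles this error, which gives the upper bound in Corollary 1.

Conversely, let a mixture be within $\delta\le\delta_0$ of $\mathbf 1_{[0,1]}$. It satisfies $\int_{-\infty}^0F\le\delta$ and $\int_0^1|1-F|\le\delta$, so the window count applies with $\varepsilon=\delta$ once the integral hypothesis of Theorem 2 is checked. After rescaling, that integral is at most

$$\pi+\delta\bar w/W\le\pi+\ell\sqrt\delta/8\le4.$$

Hence $n\ge c\ell^3$, which gives the lower bound. ∎

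## Appendix D: Proof of Theorem 4

Let $r=\delta/8$, and let $s_1$ be the least integer with $2^{-s_1}\le r/(6L)$. Then $s_1=O(\ell+\ln L)$. The function

$$G=k_{2^{-s_1}}*\mathbf 1_{[r,1-r]}$$

lies between $0$ and $1$ and has mass $1-\delta/4$. Its mass beyond either end of $[0,1]$ is at most $e^{-6L}\le\varepsilon/16$. With $D(x)=\sigma(2x)-\sigma(x)$, telescoping gives

$$G(t)=k*\mathbf 1_{[r,1-r]}(t)+\sum_{s=0}^{s_1-1}\Big[D\big(2^s(t-r)\big)-D\big(2^s(t-1+r)\big)\Big]. \tag{21}$$

We approximate each of these $2s_1+1$ terms within $\gamma=\varepsilon/(16(2s_1+1))$ in both $L^1$ and $L^\infty$. Note that $\ln(1/\gamma)=O(L)$. Lemma 1 handles the first term with $O(L)$ pulses.

For the other terms, put $T=\tanh(x/2)$, so that $k=(1-T^2)/4$. The double-angle formula gives

$$D=\frac{kT}{1-2k}=kT\sum_{j\ge0}(2k)^j.$$

Since $2k\le1/2$, keeping $d$ terms leaves an error of at most $2^{1-d}k$. The truncated sum is $k$ times a polynomial in $T$ of degree $2d-1$.

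From $k'=-kT$ and $T'=(1-T^2)/2$, the derivative $k^{(j)}$ is $k$ times a polynomial in $T$ of degree exactly $j$. The truncated sum is therefore a linear combination of $k,k',\ldots,k^{(2d-1)}$. Replace these derivatives by forward differences with a common step $h$. This uses $2d$ translates of $k$ and converges in both norms as $h\to0$. Thus $O(L)$ pulses approximate $D$ within $\gamma$, and replacing $x$ by $2^sx$ increases neither error.

Summing in Eq. 21 gives $O(Ls_1)$ pulses whose sum is within $\varepsilon/16$ of $G$ in both norms. This sum has modulus at most $1+\varepsilon/16$ and mass at least $1-5\delta/16$. The integral of its modulus beyond either end of $[0,1]$ is at most $\varepsilon/8$. Dividing it by $1+\varepsilon/16$ gives Properties 1–3. ∎

## References

[1] K. Cole and A. M. Wickenheiser. Reactive trajectory generation for multiple vehicles in unknown environments with wind disturbances. arXiv:1708.03427, 2017.

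[2] L. Biagiotti and C. Melchiorri. FIR filters for online trajectory planning with time- and frequency-domain specifications. *Control Engineering Practice*, 20(12):1385–1399, 2012.

[3] C. J. Han, K. R. Song, and U.-R. Rim. An asymmetric S-curve trajectory planning based on an improved jerk profile. *Robotica*, 2024.

[4] T. Flash and E. Henis. Arm trajectory modifications during reaching towards visual targets. *Journal of Cognitive Neuroscience*, 3(3):220–230, 1991.

[5] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11:11–14, 1964.

[6] D. Huybrechs and L. N. Trefethen. Sigmoid functions and multiscale resolution of singularities. arXiv:2303.01967, 2023.

[7] Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[8] Sharp Gaussian approximation on the line. arXiv:2612.31705, 2026.

[9] H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8:164–177, 1996.

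[10] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.
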